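# Iterative Inversion under Actuator Noise: An Exact Threshold in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative inversion (Leibovich et al., 2023) learns control by regressing an agent's own noisy actions on an embedding of the trajectory they produced. Its extension to non-deterministic systems was left open. We study Gaussian actuator noise in continuous time, with no smoothness or stability conditions on the system. We assume that actions are unconstrained, that the policy sees a state history which reveals the applied input, and that exploration noise stays on at test time.

Let $\eta$ and $\sigma$ be the scales of the exploration and actuator noise, and suppose that the data-collecting policy produces a given embedding with probability $P$. As the population loss approaches its minimum, the success probability guaranteed for the learned policy tends to $1$ if $\eta\ge\sigma$, and to exactly $P^{(\sigma^2-\eta^2)/(\sigma^2+\eta^2)}$ otherwise.

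For $\eta>\sigma$, we find the exact exponent relating regression error to failure and extend the guarantee to finite replay mixtures. We also prove a polynomial sample bound for a frame-by-frame variant, under one-step reachability and approximation assumptions. For $\eta<\sigma$, iterating with accurate fits restores success at a geometric rate, provided that rollouts rarely reproduce a demonstration other than the commanded one.

## 1. Introduction

A controller that tracks a demonstration must cope with actuators that do not do exactly what they are told. Consider an unknown system

$$ds_t=f(s_t)\,dt+G(s_t)\,(dA_t+\sigma\,dW'_t),\tag{1}$$

where $A$ is the cumulative commanded action and $W'$ is a Brownian disturbance. Given an embedding of a reference trajectory, called an *intent*, we seek a policy whose trajectory has the same embedding.

Leibovich et al. (2023) proposed a method that needs no rewards. In *iterative inversion* (IT-IN), the agent runs its policy on the desired intents, with exploration noise of scale $\eta$. It labels each rollout with the intent it actually produced, fits the actions by least squares, and repeats. Their convergence theorem covers linear policies and deterministic systems that are close to linear. They ask about expressive policies with non-linear dynamics, and about non-deterministic systems.

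There is a known reason for pessimism about the second question. A rollout may owe its label to a lucky disturbance, and imitating its actions does not reproduce the luck (Paster et al., 2022; Štrupl et al., 2022; Eysenbach et al., 2022). To our knowledge, existing near-optimality guarantees for a plain hindsight fit require nearly deterministic dynamics. In an unstable system, even a small $\sigma$ can make the outcome of a fixed action sequence unpredictable.

We show that for actuator noise the price of luck can be computed exactly, and that it does not depend on the system. Set

$$\theta=\frac{\eta^2}{\eta^2+\sigma^2},\qquad \gamma=1-2\theta=\frac{\sigma^2-\eta^2}{\sigma^2+\eta^2}.$$

In the model of Section 2, suppose that the data-collecting policy produces an intent with probability $P$. One round of exact regression then reproduces it with probability

$$\min\{1,P^{\gamma}\}.$$

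Thus, *once the exploration noise is as large as the disturbance, hindsight imitation succeeds almost surely*, however rare the intent and however unstable the dynamics. Below this threshold it fails with a definite probability.

Our main idea is that regression attributes a fraction $\theta$ of every helpful fluctuation to the agent. It therefore learns the ideal corrective feedback with its gain multiplied by $\theta$. After a change of clock, the log-probability of success becomes a Brownian motion with drift $\theta-\frac12$, in every system.

We then use this description to analyze inexact fits, replay buffers, repeated rounds, control cost and sample complexity.

## 2. Iterative Inversion with Noisy Actuators

We first describe the model and the algorithm. We then analyze one round, and finally the iteration.

**Assumption 1 (Actuator noise).** Time runs over $[0,T]$ and the initial state is fixed. A policy outputs a mean action $u_t\in\mathbb R^d$. The recorded action $A$ and the applied input $U$ satisfy

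$$dA_t=u_t\,dt+\eta\,dW_t,\qquad dU_t=dA_t+\sigma\,dW'_t,$$

where $W,W'$ are independent Brownian motions and $\eta,\sigma>0$. Both noises are present in training and in testing. The state trajectory is a causal function of $U$. Its intent $\hat z$ is a measurable function of the trajectory, with finitely many values.

**Assumption 2 (Policies).** The state history determines the history of $U$. For each commanded intent, a policy is a progressively measurable function of this history with $\int_0^T|u_t|^2dt$ bounded. The bound may depend on the policy.

In (1), the state history determines $U$ whenever $G$ has full column rank. Policies do not see their own past exploration noise separately from the disturbance. Many trajectories may share an intent.

We rescale actions so that $\eta^2+\sigma^2=1$. Under the zero policy, $U$ then has the Wiener law $\mathbb W$. By Girsanov's theorem, the law $\mathbb P^u$ of $U$ under any policy $u$ is equivalent to $\mathbb W$.

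Fix an intent $z$ that is *feasible*, meaning $\mathbb W(\hat z=z)>0$. No policy can produce an infeasible intent. The success probability of a policy $v$ is

$$S(v)=\mathbb P^v(\hat z=z).$$

A *buffer* is the distribution of rollouts from a finite mixture of policies. On the rollouts labelled $z$, the regression loss is

$$\mathcal L(v)=\mathbb E\Big[\tfrac12\int_0^T|v_t|^2dt-\int_0^Tv_t\cdot dA_t\ \Big|\ \hat z=z\Big].\tag{2}$$

For policies that are constant on the steps of a uniform time grid, (2) is the usual squared error on step-averaged actions, up to a scale and an additive constant.

**Definition 1 (Guaranteed success).** The excess loss of $v$ is $\Delta(v)=\mathcal L(v)-\inf\mathcal L$. The success guaranteed at accuracy $\epsilon$ is

$$\underline S(\epsilon)=\inf\{S(v):\Delta(v)\le\epsilon\}.$$

This definition assumes nothing about the architecture or how it extrapolates. Error is measured only on the training distribution.

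**Algorithm 1: Iterative Inversion (population form)**

*Require:* distinct feasible steering intents $z_1,\dots,z_M$, and an initial policy for each.

For $n=0,1,2,\dots$:

1. Command a uniformly random steering intent and roll out its current policy.
2. Label the rollout with its own intent $\hat z$.
3. Obtain the next policy for each intent by approximately minimizing (2).

We start with a buffer generated by one policy $u$. This is the first round when the initial policy ignores the intent. Let $h_t$ be the probability of ending with $\hat z=z$, given the history up to time $t$, and write

$$dh_t=h_t\,\phi_t\cdot(dU_t-u_t\,dt).$$

The policy $u+\phi$ is Doob's transform, and it would reproduce the rollouts labelled $z$ exactly. Appendix A.1 shows that regression instead targets

$$u^+=u+\theta\phi.\tag{3}$$

This feedback is unbounded. We write $v^b$ for the *truncated minimizer*, which follows (3) while $\int_0^t|\phi|^2<b$ and follows $u$ afterwards.

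Define $\psi(\epsilon)=\epsilon\log(e/\epsilon)$ on $[0,1]$, with $\psi(0)=0$, and $\psi=1$ on $[1,\infty)$.

**Theorem 1 (Exact law).** *Suppose Assumptions 1 and 2 hold, and the buffer comes from one policy, which produces $z$ with probability $P\in(0,1)$.*

*(i) We have*

$$\lim_{\epsilon\to0}\underline S(\epsilon)=\begin{cases}1,&\eta\ge\sigma,\\ P^{\gamma},&\eta<\sigma.\end{cases}$$

*The success $S(v^b)$ never exceeds this limit. As $b\to\infty$, it tends to the limit and $\Delta(v^b)\to0$.*

*(ii) If $\eta>\sigma$, then*

$$c\,\frac{\epsilon^{\gamma^2}}{\log^{3/2}(1/\epsilon)}\ \le\ 1-\underline S(\epsilon)\ \le\ 8P^{-1/8}\,\psi(\epsilon)^{\gamma^2}.$$

*The upper bound holds for all $\epsilon>0$. The lower bound holds for small $\epsilon$, with $c>0$ depending only on $P$ and $\theta$.*

The dynamics, embedding, dimension and horizon enter only through $P$. Part (ii) identifies a second role for exploration noise. The exponent $\gamma^2$ tends to $1$ when $\eta\gg\sigma$ and vanishes at the threshold, so larger noise also makes the policy more tolerant of regression error.

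**Remark 1.** Below the threshold, $P^\gamma$ is both the worst case over accurate fits and the limiting value for the truncated minimizers. A particular network might do better by extrapolating favorably to histories that are vanishingly rare among the rollouts labelled $z$. Example 1 below, which uses a randomized embedding, shows a failure with a unique, linear minimizer.

**Remark 2.** Suppose the two noises have positive definite covariance matrices $\Sigma_\eta$ and $\Sigma_\sigma$. The limit in (i) then equals $1$ for all systems and intents if and only if $\Sigma_\sigma\preceq\Sigma_\eta$. See Appendix A.3.

The practical version of IT-IN replays earlier rounds and also commands previously achieved intents. Its buffer mixes many policies, and the command behind each rollout is hidden from the regression. Above the threshold, the guarantee survives this confounding.

**Theorem 2 (Any buffer).** *Suppose Assumptions 1 and 2 hold and $\eta>\sigma$. For every buffer, every feasible $z$ and every $0<a<\gamma^2$, there is $C<\infty$ such that*

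$$1-\underline S(\epsilon)\le C\epsilon^a\qquad\text{for all }\epsilon>0.$$

*The constant may depend on the buffer, $z$, $a$ and $\theta$.*

We next turn to iteration, which is needed when $\eta<\sigma$. Fix a steering intent $z$, and let $S_n$ be the success of its policy in round $n$ of Algorithm 1. The *cross-talk* into $z$ is the sum, over the other $M-1$ commands, of the probability that their policies produce $z$.

**Theorem 3 (Iteration).** *Suppose Assumptions 1 and 2 hold, with any $\eta,\sigma>0$.*

*(i) Suppose every fit for $z$ has excess loss at most $\epsilon\le\theta^2$. Let $n_0=\lceil\theta^{-1}\log(1+\log(1/S_0))\rceil$. Then*

$$S_n\ge e^{-2}M^{-\sigma^2/\eta^2}\qquad\text{for all }n\ge n_0.$$

*(ii) If, in addition, the cross-talk into $z$ is at most $\chi$ from round $n_0$ on, then for $n\ge n_0$,*

$$1-S_n\le(1-\theta)^{n-n_0}\Big(2+\frac{\log M}{\theta}\Big)+\frac{\epsilon}{\theta^2}+\frac e\theta\sqrt{\chi M^{1/\theta}}.$$

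*(iii) If $\eta<\sigma$, $M=1$, and each fit is a truncated minimizer, then $S_n\le S_0^{\gamma^n}$. With large enough truncation levels, $S_n$ is arbitrarily close to this bound in any finite number of rounds.*

Thus the number of rounds needed to undo an initial shift is of order $\log\log(1/S_0)$, for fixed $\theta<\frac12$ and a single intent. One can force the case $M=1$, $\chi=0$ for each steering intent by discarding rollouts that reproduce a steering intent other than the commanded one. All other relabelled rollouts may be kept.

## 3. Learning Control with Noisy Actuators

In this section we ask how efficient the learned controller is, and how many rollouts are needed to learn it.

### 3.1 Control cost

Here we allow a randomized embedding. It emits the label $z$ with probability, or density, proportional to $e^{-c(U)}$, where $c$ takes values in $[0,\infty]$ and is finite with positive $\mathbb W$-probability. If Gaussian noise is added to trajectory features, then $c$ is a squared tracking error. A deterministic embedding corresponds to $c\in\{0,\infty\}$.

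Define $\phi$ as before, and consider the cost

$$J(v)=\mathbb E^v\Big[c(U)+\tfrac12\int_0^T|v_t|^2dt\Big].$$

The learner never evaluates $c$. Let $J^*$ be the infimum of $J$ over all feedback laws, bounded or not, for which the closed loop has a weak solution.

**Theorem 4 (Near-optimal cost).** *In this setting, let $\eta>\sigma$ and let the buffer come from the zero policy. The laws $\mathbb P^{v^b}$ converge in total variation to a weak solution of the closed loop under $u^+$. For this solution,*

$$J(u^+)\le\frac{\eta^4}{\eta^4-\sigma^4}\,J^*,$$

*with equality for every deterministic embedding.*

For example, when $\eta=2\sigma$, one exact fit is within a factor $16/15$ of the optimal stochastic controller, for every system and horizon in our model. No such factor exists when $\eta<\sigma$.

**Example 1.** Let $ds=s\,dt+dU$, with $s_0=0$ and $c=\frac q2\int_0^Ts_t^2dt$. Let $k$ solve

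$$-\dot k=q+2k-k^2,\qquad k(T)=0,$$

so that $0\le k\le\bar k=1+\sqrt{1+q}$. Itô's formula shows that

$$h_t=\exp\Big(-\frac q2\int_0^ts^2-\frac12k(t)s_t^2-\frac12\int_t^Tk\Big)$$

is the conditional expectation of $e^{-c}$. Hence $\phi_t=-k(t)s_t$, and $J^*=-\log h_0\le\bar kT/2$ by Appendix A.6. The learned closed loop is

$$ds=(1-\theta k)s\,dt+dB,$$

with $B$ a Brownian motion. If $\theta<\frac12$ and $q$ is small, then $1-\theta\bar k>0$, so $J(u^+)$ grows exponentially in $T$.

### 3.2 Sample complexity

Exploration noise typically reproduces a long demonstration with probability exponentially small in $T$. Estimating (2) directly is then impractical. Steering avoids this when the intent is a sequence of codes, as with a causal video tokenizer.

Let $T$ be an integer, and call $[k-1,k]$ the $k$-th frame. Let $\hat z=(\hat z_1,\dots,\hat z_T)$, where $\hat z_k$ is one of $V\ge2$ codes and is determined by time $k$. Desired intents $z$ are drawn from a distribution $\mu$. In this subsection, $z_k$ denotes the $k$-th code of $z$.

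**Assumption 3 (One-step reachability).** For every $z$ in the support of $\mu$, every $k$, and almost every history matching $z_1,\dots,z_{k-1}$, the zero policy produces $z_k$ with probability at least $\rho>0$.

Let $\Pi$ be a finite class of one-frame policies. Each takes the history and a target code as input, and satisfies $\int|v|^2\le C$. The following variant of IT-IN uses the forward training schedule of Ross and Bagnell (2010).

**Algorithm 2: Frame-by-Frame Iterative Inversion**

For $k=1,\dots,T$:

1. Draw $N$ intents from $\mu$. For each, run $v_1,\dots,v_{k-1}$ on its first $k-1$ codes.
2. Continue each rollout through frame $k$ with the zero policy, and label it with $\hat z_k$.
3. Let $v_k\in\Pi$ minimize the sample average of $\frac12\int|v|^2dt-\int v\cdot dA$ over frame $k$, with target code $\hat z_k$.

**Theorem 5 (Polynomial sample complexity).** *Suppose Assumptions 1–3 hold and $\eta>\sigma$. Suppose that in every round some member of $\Pi$ has excess loss at most $\epsilon_0$, averaged over histories and labels. Then, with probability at least $1-\delta$, the learned policy fails to reproduce a fresh $z\sim\mu$ with probability at most*

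$$8T\rho^{-1/8}\,\psi(\epsilon/\rho)^{\gamma^2},\qquad \epsilon=\epsilon_0+c_0(C+\log V)\sqrt{\frac{\log(2T|\Pi|/\delta)}N},$$

*where $c_0$ is an absolute constant.*

*If instead $\eta<\sigma$, every code has conditional probability at most $\bar\rho<1$ under the zero policy, and each $v_k$ is a truncated minimizer, then the success probability is at most $\bar\rho^{\gamma T}$.*

Since $\psi(x)\le2\sqrt x$, failure probability at most $\xi$ follows from

$$\epsilon\le\frac\rho4\Big(\frac{\xi\rho^{1/8}}{8T}\Big)^{2/\gamma^2}.$$

Suppose $\epsilon_0$ is at most half of this value and $\eta/\sigma>1$ is fixed. The number of rollouts is then polynomial in $T$, $1/\rho$, $1/\xi$, $C$, $\log V$ and $\log(|\Pi|/\delta)$. No coverage of whole demonstrations is needed, although $\rho$ may be exponentially small in the state dimension.

## 4. Related Work

IT-IN is related to goal-conditioned supervised learning (Ghosh et al., 2021) and to other methods that imitate relabelled experience. Paster et al. (2022), Štrupl et al. (2022) and Eysenbach et al. (2022) show that such methods can fail in stochastic environments, and the first and last of these papers propose modified algorithms. Brandfonbrener et al. (2022) prove near-optimality of one fit under near-determinism and coverage. Štrupl et al. (2025) study the iteration in finite environments near deterministic transition kernels. Our results need no near-determinism, but they require the noise to enter with the actions.

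Eysenbach et al. (2022) also show that one fit improves on an intent-independent behavior policy. In our notation this says that success is at least $P$, and Theorem 1 gives its exact value in our model. They note that commanding a single outcome reduces the iteration to EM policy search (Dayan and Hinton, 1997). Russo (2026) and Brun and Sun (2026) study this update under the name success conditioning. For actuator noise, Theorem 3 gives a system-independent rate that tolerates errors on the training distribution.

In control theory, optimal regulators are known to remain stable when their gain is multiplied by any factor above one half. This goes back to Kalman (1964); see Glad (1984) for non-linear systems. Our threshold is a probabilistic form of that gain margin. The case $\sigma=0$ of Theorem 4 is the classical variational formula behind path-integral control (Föllmer, 1985; Boué and Dupuis, 1998; Kappen, 2005).

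Our probabilistic tools are also classical. In particular, the first-passage computation in Theorem 1(i) is of the kind used to show that the constant in Novikov's (1972) criterion is sharp. Our contribution is the reduction of hindsight regression in an arbitrary system to that computation, and the learning guarantees that follow.

## 5. Discussion

For Gaussian actuator noise in continuous time, the ratio $\eta/\sigma$ decides whether one accurate hindsight fit is guaranteed to succeed. It also determines the sensitivity to regression error and the excess control cost.

Leibovich et al. (2023) report one experiment with Gaussian noise added to the actions, in a domain where their exploration scale is $4$. Performance remains good at $\sigma=1$ and $2.5$, and deteriorates at $\sigma=5$ and $10$. This is consistent with our threshold. It is not a test of it, since the experiment uses discrete time, many rounds and a different error measure.

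We have not treated bounded actuators, disturbances outside the action channel, or testing without exploration noise. Theorems 1–4 concern population losses, and only Theorem 5 counts samples. We also do not know whether the cross-talk term in Theorem 3 can be removed in the limit of many rounds.

## A. Proofs

We use the following standard facts (Revuz and Yor, 1999, Chapters V and VIII; Karatzas and Shreve, 1991, Section 3.5).

**(F1) Representation and Girsanov.** If $R\ll\mathbb W$, its density process is continuous and $R$-a.s. positive on $[0,T]$. Under $R$, it equals $\exp(\int D\cdot dU-\frac12\int|D|^2)$ for a progressive $D$ with $\int_0^T|D|^2<\infty$, and $U-\int D$ is a Brownian motion.

**(F2) Novikov.** For a continuous local martingale $X$ with $X_0=0$, the variable $\exp(X_T-\frac12\langle X\rangle_T)$ has mean at most $1$. The mean equals $1$ if $\mathbb E e^{\langle X\rangle_T/2}<\infty$.

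**(F3) Time change.** Such an $X$ equals $\beta_{\langle X\rangle}$ for a Brownian motion $\beta$, possibly on a larger probability space.

**(F4) First passage.** For $L>0$, the first zero $T_0$ of $-L+\beta_x+x/2$ has mean $2L$ and density $L(2\pi x^3)^{-1/2}e^{-(L-x/2)^2/(2x)}$. For $\lambda\le\frac18$,

$$\mathbb Ee^{\lambda T_0}=\exp\Big(L\Big(\tfrac12-\sqrt{\tfrac14-2\lambda}\Big)\Big).\tag{4}$$

### A.1 Proof of Equation (3)

Let the buffer mix policies $u^i$ with weights $p_i>0$. Let $\mathcal H_t$ be the filtration of $U$. The density process of a policy $v$ with respect to $\mathbb W$ is

$$r^v_t=\exp\Big(\int_0^tv\cdot dU-\tfrac12\int_0^t|v|^2\Big).$$

It has moments of all orders, because $\int|v|^2$ is bounded.

Let $\kappa=\mathbf 1\{\hat z=z\}$, or $\kappa=e^{-c}$ in the setting of Section 3.1. Define

$$m^i_t=\mathbb E_{\mathbb W}[r^{u^i}_T\kappa\mid\mathcal H_t],\qquad P_i=m_0^i,\qquad m=\sum_ip_im^i.$$

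The law of $U$ given the label $z$ is $R=(m_T/m_0)\mathbb W$. Given also the index $i$, it is $R^i=(m^i_T/P_i)\mathbb W$.

Since each $r_T^{u^i}$ is positive, the martingales $m^i$ vanish at the same time, if at all. Before that time, define $\phi^i$ by $dm^i=m^i(u^i+\phi^i)\cdot dU$, and set $w^i=p_im^i/m$. Afterwards set $\phi^i=0$ and $w^i=p_i$. Put

$$\bar u=\sum_iw^iu^i,\qquad\bar\phi=\sum_iw^i\phi^i,\qquad D=\bar u+\bar\phi,\qquad u^+=\bar u+\theta\bar\phi.$$

Then $dm=mD\cdot dU$. By (F1), $\tilde B=U-\int D$ is Brownian under $R$, and $\tilde B^i=U-\int(u^i+\phi^i)$ is Brownian under $R^i$. Comparing densities gives, for $\mathcal H_t$-measurable $\zeta\ge0$,

$$w_0^i\,\mathbb E_{R^i}\zeta=\mathbb E_R[w^i_t\zeta].\tag{5}$$

**Lemma 6 (The clock).** *Fix $i$ and drop its index. Let $L=\log(1/P)$ and $\Lambda_t=\int_0^t|\phi|^2$. Under $R^i$, one can realize $T_0$ from (F4) so that $\Lambda_T\le T_0$. Equality holds if $\kappa$ is an indicator. Here $T_0=0$ when $L=0$.*

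*Proof.* The process $h=m^i/r^{u^i}$ is the conditional expectation of $\kappa$ under $\mathbb P^{u^i}$, so $h\le1$. Dividing the two exponentials gives

$$\log h_t=-L+\int_0^t\phi\cdot d\tilde B^i+\tfrac12\Lambda_t.\tag{6}$$

By (F3), $\log h_t=X_{\Lambda_t}$, where $X_x=-L+\beta_x+x/2$. Thus $X\le0$ on $[0,\Lambda_T]$. Almost surely, $X$ takes positive values immediately after its first zero, so $\Lambda_T\le T_0$. If $\kappa$ is an indicator, then $h_T=1$ under $R^i$. Hence $X_{\Lambda_T}=0$, and $\Lambda_T=T_0$. ∎

Convexity, (5) and Lemma 6 give

$$\tfrac12\mathbb E_R\int_0^T|\bar\phi|^2\le\sum_iw_0^i\log\frac1{P_i}.\tag{7}$$

In particular, $D$ and $u^+$ are square integrable under $R$. We use the notation

$$\mathcal E[g]=\exp\Big(\int_0^Tg\cdot d\tilde B-\tfrac12\int_0^T|g|^2\Big),\qquad Z=\mathcal E[u^+-D]=\mathcal E[-(1-\theta)\bar\phi].$$

**Lemma 7 (Loss and success).** *For every policy $v$ and event $O$,*

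$$\Delta(v)=\tfrac12\mathbb E_R\int_0^T|v-u^+|^2,\tag{8}$$

$$\mathbb P^v(O\cap\{\kappa>0\})=\mathbb E_R\big[\mathbf 1_O\,\mathcal E[v-D]\big].\tag{9}$$

*In particular, $S(v)=\mathbb E_R\,\mathcal E[v-D]$ for a deterministic embedding.*

*Proof.* Under policy $u^i$, the total noise $B^i=U-\int u^i$ is Brownian. Gaussian regression gives

$$\eta W=\theta B^i+\sqrt{\theta(1-\theta)}\,B^\perp,$$

where $B^\perp$ is Brownian. It is independent of $U$, because the policy depends on $U$ alone. It therefore remains independent of $U$ after conditioning on the label. Under this conditioning,

$$dA=(u^i+\theta\phi^i)\,dt+\theta\,d\tilde B^i+\sqrt{\theta(1-\theta)}\,dB^\perp.$$

The integrals of $v$ against the last two terms have mean zero. Summing over $i$ with (5),

$$\mathcal L(v)=\mathbb E_R\int_0^T\big(\tfrac12|v|^2-v\cdot u^+\big).$$

Truncations of $u^+$ are policies and converge to $u^+$ in $L^2(R\times dt)$. Completing the square gives (8).

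The density $m_T/m_0$ is positive exactly on $\{\kappa>0\}$. On that set, $d\mathbb P^v/dR=r^v_Tm_0/m_T$. Its logarithm is

$$\int(v-D)\cdot dU-\tfrac12\int(|v|^2-|D|^2)=\int(v-D)\cdot d\tilde B-\tfrac12\int|v-D|^2,$$

which gives (9). ∎

### A.2 From Regression Error to Failure

**Lemma 8.** *Let the embedding be deterministic. Suppose $\mathbb E_RZ=1$ and $\|Z\|_{L^q(R)}\le C_0$ for some $q>1$. Then every policy satisfies*

$$1-S(v)\le8C_0\,\psi(\Delta(v))^{1-1/q}.$$

*Proof.* Note that $C_0\ge1$. Let $\epsilon=\Delta(v)$. The case $\epsilon=0$ follows from Lemma 7 and the case $\epsilon\ge1$ is trivial, so assume $0<\epsilon<1$.

Under the probability measure $Q=ZR$, the process $B^Q=U-\int u^+$ is Brownian. Put $g=v-u^+$, and let $Y_t$ be the stochastic exponential of $\int_0^tg\cdot dB^Q$. Expanding the exponents gives $\mathcal E[v-D]=ZY_T$, so $S(v)=\mathbb E_QY_T$.

Set $p=\log(e/\epsilon)>1$ and $O=\{\int_0^T|g|^2\ge2/p\}$. Let $Y'$ be the final value of $Y$ stopped when $\int|g|^2$ reaches $2/p$. By (F2),

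$$\mathbb E_QY'=1,\qquad \|Y'\|_{L^p(Q)}\le e^{(p-1)/p}\le e.$$

Since $Y'=Y_T$ outside $O$, Hölder's inequality gives

$$1-S(v)\le\mathbb E_Q[Y'\mathbf 1_O]\le e\,Q(O)^{1-1/p}.$$

By (8) and Markov's inequality, $R(O)\le p\epsilon=\psi(\epsilon)$. A second use of Hölder's inequality gives $Q(O)\le C_0\psi(\epsilon)^{1-1/q}$. Finally,

$$\psi(\epsilon)^{-(1-1/q)/p}\le\epsilon^{-1/p}\le e,$$

and $e^2<8$. ∎

### A.3 Proof of Theorem 1

There is one policy, so $\bar\phi=\phi$. Put $\Lambda=\Lambda_T$ and

$$\lambda=\frac{\theta(1-\theta)}2=\frac{1-\gamma^2}8.$$

Since $h_T=1$ under $R$, equation (6) gives $\int_0^T\phi\cdot d\tilde B=L-\Lambda/2$. Therefore

$$Z=P^{1-\theta}e^{\lambda\Lambda}.\tag{10}$$

We have $\sqrt{1/4-2\lambda}=|\theta-\frac12|$. By Lemma 6 and (4),

$$\mathbb E_RZ=P^{\frac12-\theta+|\theta-\frac12|}=\min\{1,P^\gamma\}.\tag{11}$$

**Part (i).** Suppose $\Delta(v_j)\to0$. By (8) and the Itô isometry, $\mathcal E[v_j-D]\to Z$ in $R$-probability. Lemma 7 and Fatou's lemma give $\liminf S(v_j)\ge\mathbb E_RZ$. Hence $\lim_{\epsilon\to0}\underline S(\epsilon)\ge\mathbb E_RZ$.

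For the reverse inequality, let $t_b$ be the first time $\Lambda_t=b$, or $T$ if there is none. Before $t_b$ we have $v^b-D=-(1-\theta)\phi$, and afterwards $v^b-D=-\phi$. By (6), these two intervals contribute the factors $(P/h_{t_b})^{1-\theta}e^{\lambda(\Lambda\wedge b)}$ and $h_{t_b}$ to the exponential. Thus

$$Z_b:=\mathcal E[v^b-D]=P^{1-\theta}h_{t_b}^{\theta}e^{\lambda(\Lambda\wedge b)}\le Z,\tag{12}$$

with equality when $\Lambda<b$. It follows that $S(v^b)\le\mathbb E_RZ$, and $S(v^b)\to\mathbb E_RZ$ by dominated convergence.

By (4), $\mathbb E_Re^{\Lambda/8}=P^{-1/2}$. Integrating the resulting tail bound gives

$$\Delta(v^b)=\tfrac{\theta^2}2\,\mathbb E_R(\Lambda-b)_+\le4P^{-1/2}e^{-b/8}.\tag{13}$$

This tends to zero, which proves (i).

**Part (ii).** Now $\theta>\frac12$, so $\mathbb E_RZ=1$. Take $q=1/(1-\gamma^2)$, so that $q\lambda=\frac18$. By (10),

$$\|Z\|_{L^q(R)}=P^{1-\theta-1/(2q)}=P^{(1-\theta)(1-2\theta)}\le P^{-1/8}.$$

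Lemma 8 gives the upper bound, since $1-1/q=\gamma^2$ and $\psi$ is nondecreasing.

For the lower bound, (10) and (12) give

$$1-S(v^b)=\mathbb E_R(Z-Z_b)\ge P^{1-\theta}(e^\lambda-1)\,e^{\lambda b}\,R(\Lambda>b+1).$$

Integrating the density in (F4) over $[b+1,b+2]$ gives $R(\Lambda>b+1)\ge c'b^{-3/2}e^{-b/8}$ for $b\ge1$, where $c'>0$ depends only on $P$. Hence $1-S(v^b)\ge c''b^{-3/2}e^{-\gamma^2b/8}$. Choose $b$ so that the right side of (13) equals $\epsilon$. ∎

*Proof of Remark 2.* Change coordinates so that $\Sigma_\eta+\Sigma_\sigma=I$. This preserves the regression target and changes the excess loss by at most constant factors. The argument of Lemma 7 gives $u^+=u+\Sigma_\eta\phi$ and $Z=\mathcal E[-\Sigma_\sigma\phi]$.

If $\Sigma_\sigma\preceq\Sigma_\eta$, then $\frac12\int|\Sigma_\sigma\phi|^2\le\Lambda/8$. So $\mathbb E_RZ=1$ by (4) and (F2), and the Fatou argument applies.

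Otherwise, $\Sigma_\eta$ has an eigenvalue $\theta<\frac12$. Take the zero policy and an intent with $0<P<1$ that depends only on the corresponding coordinate of $U$. Then $\phi$ points along that coordinate, and the proof of (i) gives a limit below $1$. ∎

### A.4 Proof of Theorem 2

Let $\ell=m_T/m_0$ and $I=\int_0^T|D|^2$. Under $R$, we have $\log\ell=\int D\cdot d\tilde B+I/2$. Therefore

$$\ell^{-1/2}e^{I/8}=\mathcal E[-D/2],$$

which has mean at most $1$. The variable $\ell$ has all positive moments under $R$, because $\ell\le\sum_ip_ir_T^{u^i}/m_0$ and $R=\ell\,\mathbb W$. For $0<x<1$, Hölder's inequality gives

$$\mathbb E_Re^{xI/8}=\mathbb E_R\big[\mathcal E[-D/2]^x\,\ell^{x/2}\big]\le\big(\mathbb E_R\,\ell^{x/(2(1-x))}\big)^{1-x}<\infty.$$

Put $\bar\Lambda=\int_0^T|\bar\phi|^2$. For every $\alpha>0$,

$$\bar\Lambda\le(1+\alpha)I+(1+\alpha^{-1})\sum_i\int_0^T|u^i|^2,$$

and the last sum is bounded. Hence

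$$\mathbb E_Re^{\lambda\bar\Lambda}<\infty\qquad\text{for every }\lambda<\tfrac18.\tag{14}$$

Let $\nu=1-\theta<\frac12$. Since $\nu^2/2<\frac18$, (14) and (F2) give $\mathbb E_RZ=1$.

Now take $1<q<1/(4\nu(1-\nu))$ and set $x=2q\nu$, which is less than $1$. Expanding the exponents,

$$Z^q=\mathcal E[-\bar\phi/2]^x\exp\Big(\frac{q\nu(1-2\nu)}4\bar\Lambda\Big).$$

By Hölder's inequality and (F2),

$$\mathbb E_RZ^q\le\big(\mathbb E_Re^{\lambda\bar\Lambda}\big)^{1-x},\qquad \lambda=\frac{q\nu(1-2\nu)}{4(1-2q\nu)}.$$

The condition $\lambda<\frac18$ is equivalent to $4q\nu(1-\nu)<1$. So $Z\in L^q(R)$ by (14).

Over the allowed range of $q$, the supremum of $1-1/q$ is $1-4\nu(1-\nu)=\gamma^2$. Choose $q$ with $1-1/q>a$, apply Lemma 8, and absorb the logarithm in $\psi$ into the constant. ∎

### A.5 Proof of Theorem 3

Put $L_n=\log(1/S_n)$. In round $n$, let $P_i$ be the probability that the policy for $z_i$ produces $z$. One of these probabilities is $S_n$, and $w_0^i=P_i/\sum_jP_j$.

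Let $v$ be the next policy for $z$. By Lemma 7 and Jensen's inequality,

$$L_{n+1}\le\tfrac12\mathbb E_R\int_0^T|v-D|^2.$$

Since $v-D=(v-u^+)-(1-\theta)\bar\phi$, convexity gives

$$|v-D|^2\le\theta^{-1}|v-u^+|^2+(1-\theta)|\bar\phi|^2.$$

With (7) and (8), this yields

$$L_{n+1}\le(1-\theta)(L_n+\Gamma_n)+\frac\epsilon\theta,\qquad \Gamma_n=\sum_iw_0^i\log\frac{S_n}{P_i}.\tag{15}$$

**Part (i).** By Jensen's inequality, $\Gamma_n\le\log(MS_n/\sum_jP_j)\le\log M$. Iterating (15),

$$L_n\le(1-\theta)^nL_0+\frac{1-\theta}\theta\log M+\frac\epsilon{\theta^2}.$$

For $n\ge n_0$, the first and last terms are each at most $1$. Also $(1-\theta)/\theta=\sigma^2/\eta^2$. This proves (i).

**Part (ii).** The term of $\Gamma_n$ with $z_i=z$ is zero. For the other terms use $w_0^i\le P_i/S_n$ and $\log x\le\sqrt x$. By Cauchy–Schwarz and part (i), for $n\ge n_0$,

$$\Gamma_n\le\sum_{i:\,z_i\ne z}\sqrt{P_i/S_n}\le\sqrt{M\chi/S_n}\le e\sqrt{\chi M^{1/\theta}}.$$

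Iterate (15) from $n_0$, using $L_{n_0}\le2+\theta^{-1}\log M$ and $1-S_n\le L_n$.

**Part (iii).** If $S_0=1$, then every policy succeeds, by equivalence of the laws. Otherwise $0<S_n<1$ for all $n$, and each buffer comes from one policy. Apply Theorem 1(i) inductively with $P=S_n$. ∎

### A.6 Proof of Theorem 4

Let $L=-\log\mathbb E_{\mathbb W}e^{-c}$. By Lemma 6 and (4), $\mathbb E_Re^{\Lambda_T/8}<\infty$. Since $1-\theta<\frac12$, (F2) shows that $Q=ZR$ is a probability measure. Under $Q$, the process $B^Q=U-\int\theta\phi$ is Brownian, so $Q$ solves the closed loop.

By (9), $\mathbb P^{v^b}$ and $Q$ agree on $\{\Lambda_T<b,\ \kappa>0\}$. The $Q$-probability of this event tends to $1$, which gives convergence in total variation.

Under $Q$, equation (6) becomes

$$\log h_t=-L+\int_0^t\phi\cdot dB^Q+(\theta-\tfrac12)\Lambda_t.$$

Stop when $\Lambda_t=b$, take expectations, and use $h\le1$. Letting $b\to\infty$ gives $(\theta-\frac12)\mathbb E_Q\Lambda_T\le L$. The stochastic integral is therefore a square integrable martingale. Since $h_T=e^{-c}$,

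$$\mathbb E_Qc=L-(\theta-\tfrac12)\,\mathbb E_Q\Lambda_T.$$

Adding the control cost $\frac{\theta^2}2\mathbb E_Q\Lambda_T$ gives

$$J(u^+)=L+\frac{(1-\theta)^2}2\,\mathbb E_Q\Lambda_T\le\frac{\theta^2}{2\theta-1}L=\frac{\eta^4}{\eta^4-\sigma^4}L.$$

For a deterministic embedding, $c=0$ under $Q$, so equality holds.

It remains to show that $J^*=L$. The law $Q'$ of any controlled solution satisfies $\mathrm{KL}(Q'\|\mathbb W)\le\frac12\mathbb E\int|v|^2$ (Föllmer, 1985). The Gibbs variational inequality gives $\mathbb E_{Q'}c+\mathrm{KL}(Q'\|\mathbb W)\ge L$. Hence $J^*\ge L$. The computation above with gain $1$ in place of $\theta$ shows that $J(\phi)=L$. ∎

### A.7 Proof of Theorem 5

Fix a round $k$ and condition on the earlier rounds. The $N$ samples are then independent and identically distributed.

During frame $k$ we have $dA=\eta\,dW$. For a member of $\Pi$ and a fixed target code $j$, the integral $\int v^j\cdot dA$ is a martingale with quadratic variation at most $C$. Therefore

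$$\Pr\Big(\max_j\Big|\int v^j\cdot dA\Big|>x\Big)\le2Ve^{-x^2/(2C)}.$$

The loss of one sample is bounded in absolute value by this maximum plus $C/2$. Its sub-Gaussian norm is thus $O(C+\log V)$. Apply the sub-Gaussian Hoeffding inequality, with a union bound over $\Pi$ and over the rounds. With probability at least $1-\delta$, every $v_k$ has average excess loss at most $\epsilon$. We work on this event.

For a history $y$ up to time $k-1$, let $P(y,j)$ be the probability of code $j$ under the zero policy. Let $\Delta(y,j)$ be the excess loss of $v_k$ given $y$ and the label $j$. Then

$$\mathbb E_y\sum_jP(y,j)\,\Delta(y,j)\le\epsilon.$$

The pair $(z,y)$ has the same law at test time as in round $k$. Let $O_k$ be the event that $y$ matches the first $k-1$ codes of $z$. On $O_k$, Assumption 3 gives $P(y,z_k)\ge\rho$. Hence

$$\mathbb E[\mathbf 1_{O_k}\Delta(y,z_k)]\le\epsilon/\rho.$$

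Given $y$, frame $k$ is an instance of Theorem 1 with the zero policy as the buffer. If $P(y,z_k)=1$, no failure is possible. In all cases, the conditional probability of failing in frame $k$ is at most $8\rho^{-1/8}\psi(\Delta(y,z_k))^{\gamma^2}$ on $O_k$.

The function $\psi^{\gamma^2}$ is concave, nondecreasing, and zero at zero. By Jensen's inequality, the first failure occurs in frame $k$ with probability at most $8\rho^{-1/8}\psi(\epsilon/\rho)^{\gamma^2}$. Summing over $k$ proves the first claim.

For the second claim, Theorem 1(i) bounds the conditional probability of matching each code by $\bar\rho^{\gamma}$. Multiplying over the $T$ frames completes the proof. ∎
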